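\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\DD}{\mathbb D}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Zero--One Law for Singular Optimal Controls with Recursive Utilities in Nondegenerate Analytic Exit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study where singular optimal controls can occur when a discounted recursive cost is minimized up to the exit time from a bounded domain. The noise is nondegenerate and uncontrolled, and the coefficients are autonomous and real analytic. For any compact control region, either the Hamiltonian is independent of the control only on a null set of states, or every admissible control is optimal. For one affine input ranging over an interval, the first alternative makes the optimal control unique and bang-bang. If the control region is subanalytic and the data are also analytic in the control, then the value function and an optimal feedback are analytic outside a closed null set, and every singular set is open up to a null set. These results follow from a new unique continuation theorem for nonlinear analytic functions of a solution and its gradient.
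\end{abstract}

\section{Introduction}

Let $D\subset\R^n$ be a bounded connected open set with $C^3$ boundary, and let $W$ be an $n$-dimensional Brownian motion with its augmented natural filtration. The state starts at $x_0\in D$ and obeys
\begin{equation}\label{sde}
x(t)=x_0+\int_0^tb(x(s),u(s))\,ds+\int_0^t\sigma(x(s))\,dW_s .
\end{equation}
Let $\tau$ be its exit time from $D$. The cost is $J(x_0;u):=y(0)$, where $(y,z)$ solves the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
y(t)=h(x(\tau))+\int_{t\wedge\tau}^\tau f(x(s),y(s),z(s),u(s))\,ds-\int_{t\wedge\tau}^\tau z(s)\,dW_s .
\end{equation}
The control region $U\subset\R^d$ is nonempty and compact. It need not be convex.

\begin{definition}
The set $\mathcal U_{ad}$ of admissible controls consists of all predictable $U$-valued processes.
\end{definition}

\begin{problem}
Given $x_0\in D$, minimize $J(x_0;\cdot)$ over $\mathcal U_{ad}$.
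\end{problem}

The maximum principle requires an optimal control to minimize the Hamiltonian. The control is singular where this requirement does not separate the control values, and second-order conditions are designed for that situation. They leave a more basic question unanswered: when does the situation arise? In deterministic problems, an optimal trajectory often consists of singular and nonsingular arcs, even for polynomial data. We show that nondegenerate noise and analytic data leave much less freedom. If a single optimal control is singular on $U$ on a set of positive $dt\otimes dP$ measure, then the cost does not depend on the control at all.

We recall the earlier work. The general first-order principle is due to Peng \cite{Pe}, and to Hu \cite{Hu} for recursive utilities. The deterministic theory of singular controls is surveyed in \cite{GK}. Tang \cite{Ta} proved a stochastic second-order condition for uncontrolled diffusion, and Zhang and Zhang \cite{ZZ1,ZZ2} allowed controlled diffusion. Dong and Meng \cite{DM}, whose paper is our starting point, extended Tang's condition to recursive utilities; see also \cite{Zh}. These works test a control that is assumed to be singular. In the first example of \cite{DM}, every control is optimal. In our setting, this is the only way for an optimal control to be singular on all of $U$.

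Deterministic bang-bang theorems for nonlinear systems require conditions on Lie brackets \cite{Su}. For diffusions with an affine scalar input, it is classical that optimal controls are bang-bang wherever the switching function is nonzero \cite{FR}, and in special models this function can be analyzed directly \cite{Be}. The difficulty is to show that its zero set is negligible. Unique continuation \cite{Ar,dFG,Ch} does this for a function that satisfies a closed homogeneous differential inequality. Bourguin and Schwarz \cite{BS}, for instance, recently applied it to the gradient of the solution of a parabolic equation associated with a BSDE, under a condition on the generator that removes the forcing term. A switching function does not in general satisfy such an inequality. Its equation contains other derivatives of the value function, as well as derivatives of the running cost.

This paper removes the need for a closed equation. Theorem \ref{thm:uc} gives unique continuation for an arbitrary analytic function of the state, the value and its gradient. It yields the zero--one law (Theorem \ref{thm:01}), a bang-bang theorem without bracket or genericity conditions (Corollary \ref{cor}), and, for subanalytic control regions, an optimal feedback that is analytic almost everywhere (Theorem \ref{thm:syn}). As in \cite{DM}, the diffusion is uncontrolled and $f$ may be nonlinear in $(y,z)$. Unlike \cite{DM}, we use an exit time as the horizon. The proof relies on the ellipticity of the Bellman equation, and we do not prove an analogue for a fixed horizon.

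Section 2 states the assumptions and results. Section 3 constructs analytic comparison solutions and estimates their expansions. Section 4 proves the theorems, and Section 5 gives examples.

\section{Formulation of the Problem and the Main Results}

\subsection{Notations}

We write $B_r$ for the open ball of radius $r$ about $0$, and $\Sp$ for the unit sphere. The Sobolev spaces of $\Sp$ are denoted by $H^s$, so that $H^0=L^2(\Sp)$. For functions $\psi(x)$ and $F(x,y,p)$, put
\[
\hat\psi:=(\psi,\nabla\psi),\qquad F[\psi](x):=F(x,\hat\psi(x)).
\]
A map into a complex Banach space is called analytic if it is locally the restriction of a holomorphic map. Null sets in $\R^n$ are Lebesgue null sets. The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Basic Assumptions}

\begin{assumption}\label{a1}
The functions $b,\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The matrix $a:=\frac12\sigma\sigma^*$ is uniformly positive definite, and $h\in C^3(\bar D)$. The function $f$ is continuous on $\bar D\times\R\times\R^n\times U$, locally Lipschitz in $(x,y,z)$ uniformly in $u$, and uniformly Lipschitz in $(y,z)$. For some $\lambda_0>0$, the function $y\mapsto f+\lambda_0y$ is nonincreasing.
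\end{assumption}

\begin{assumption}\label{a2}
Each point of $D\times\R\times\R^n$ has a complex neighborhood $O$ such that $b,\sigma,f$ extend continuously to $O\times U$ and are holomorphic on $O$ for each $u$.
\end{assumption}

The next assumption is used only in Theorem \ref{thm:syn}.

\begin{assumption}\label{a3}
The set $U$ is subanalytic (for example, finite, a polytope, or semialgebraic). The functions $b,f$ are jointly analytic in all their variables near $D\times\R\times\R^n\times U$.
\end{assumption}

Under Assumption \ref{a1}, $\tau$ is a.s.\ finite and \eqref{bsde} has a unique solution with $y$ bounded \cite{BH}. Define
\[
H(x,y,p,u):=\langle p,b(x,u)\rangle+f(x,y,\sigma^*(x)p,u),\qquad \mathcal H:=\min_{u\in U}H .
\]
We collect some standard facts of dynamic programming.

\begin{lemma}\label{lem:ver}
Under Assumption \ref{a1}, the value function $w(x_0):=\inf_uJ(x_0;u)$ extends to a $C^2(\bar D)$ solution of
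\begin{equation}\label{hjb}
\tr(a\nabla^2w)+\mathcal H[w]=0\ \text{ in }D,\qquad w=h\ \text{ on }\partial D .
\end{equation}
Let $\mathcal M(x)$ be the set of minimizers of $H(x,\hat w(x),\cdot)$. Then:
\begin{itemize}
\item[(i)] A control is optimal if and only if $u(t)\in\mathcal M(x(t))$, $dt\otimes dP$-a.e.\ on $\{t<\tau\}$.
\item[(ii)] Every Borel selection of $\mathcal M$ is an optimal feedback, with a pathwise unique strong solution.
\item[(iii)] Under any admissible control, the state a.s.\ spends zero time in a given null set.
\end{itemize}
\end{lemma}

\begin{proof}
For any $\psi$ we can write $\mathcal H[\psi]=\mathcal H(x,0,0)+\ell_0\psi+\langle\ell_1,\nabla\psi\rangle$, with $\ell_0\le0$ and $\ell_0,\ell_1$ bounded independently of $\psi$. The maximum principle, the $W^{2,p}$ and Schauder estimates, and the Leray--Schauder theorem \cite{GT} therefore give a solution $w\in C^2(\bar D)$ of \eqref{hjb}.

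Put $Y=y-w(x)$ and $\delta H=H(x,\hat w(x),u)-\mathcal H[w](x)\ge0$. It\^o's formula gives, before $\tau$,
\[
dY=-(k_0Y+\langle k_1,\tilde z\rangle+\delta H)\,dt+\tilde z\,dW,\qquad Y(\tau)=0,
\]
with $\tilde z=z-\sigma^*\nabla w(x)$, bounded processes $k_0,k_1$, and $k_0\le-\lambda_0$. Let $d\gamma=\gamma(k_0dt+k_1dW)$ with $\gamma(0)=1$. Since $Y$ is bounded, integrating $d(\gamma Y)$ up to $T\wedge\tau$ and letting $T\to\infty$ gives
\[
J(x_0;u)-w(x_0)=\mathbb E\int_0^\tau\gamma\,\delta H\,dt .
\]
The lexicographically least element of $\mathcal M(x)$ is a Borel selection. An equation with bounded Borel drift and our $\sigma$ has a pathwise unique strong solution \cite{Ve}. Hence $w$ is the value function, and (i) and (ii) hold. Part (iii) follows from Krylov's estimate \cite{Kr}.
\end{proof}

\subsection{The Main Results}

Let $\bar u$ be optimal. Before $\tau$ we have $\bar y=w(\bar x)$ and $\bar z=\sigma^*(\bar x)p$, where $p:=\nabla w(\bar x)$ is the first-order adjoint process in its dynamic programming form. The following is the definition of \cite{DM}, restricted to a set of times and sample points.

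\begin{definition}
Let $V\subset U$ be nonempty. The optimal control $\bar u$ is singular on $V$ over a measurable set $E\subset\{t<\tau\}$ if, a.e.\ on $E$,
\[
H(\bar x,\bar y,p,v)=H(\bar x,\bar y,p,\bar u)\quad\text{for all }v\in V .
\]
\end{definition}

By Lemma \ref{lem:ver}(i), this says that a.e.\ on $E$ the state lies in the \emph{singular set}
\[
S_V:=\{x\in D:V\subset\mathcal M(x)\}.
\]

\begin{theorem}\label{thm:01}
Under Assumptions \ref{a1} and \ref{a2}, exactly one of the following holds.
\begin{itemize}
\item[(a)] $S_U$ is null. No optimal control, from any initial state, is singular on $U$ over a set of positive $dt\otimes dP$ measure.
\item[(b)] $S_U=D$. Every admissible control is optimal from every initial state.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions \ref{a1} and \ref{a2} hold. Let $b,f$ be affine in $u$, and let $U$ be a strictly convex body, such as an interval or a Euclidean ball. Suppose that, from some initial state, two controls have different costs. Then from every initial state the optimal control is unique and takes its values in $\partial U$, a.e.\ on $\{t<\tau\}$.
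\end{corollary}

With several inputs, a control can be singular on a proper subset of $U$ in only a part of $D$ (Example 3). The next theorem describes such singular sets.

\begin{theorem}\label{thm:syn}
Under Assumptions \ref{a1}--\ref{a3}, there is a relatively closed null set $\Gamma\subset D$ with the following properties.
\begin{itemize}
\item[(i)] The value function is analytic on $D\setminus\Gamma$.
\item[(ii)] There is a Borel feedback, optimal from every initial state, that is analytic on $D\setminus\Gamma$.
\item[(iii)] For every nonempty $V\subset U$, each component of $D\setminus\Gamma$ either lies in $S_V$ or meets it in a null set.
\end{itemize}
\end{theorem}

Both theorems rest on the following result.

\begin{theorem}\label{thm:uc}
Let $O\subset\R^n$ be open and connected. Let $a$ be an analytic field of real symmetric positive definite matrices on $O$, and let $w\in C^2(O)$ be real. Let $F$ and $G$ be analytic near $\{(x,\hat w(x)):x\in O\}$, where $F$ is real and $G$ takes values in a Banach space. Suppose that, for some constant $M$,
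\[
\big|\tr(a\nabla^2w)+F[w]\big|\le M\,|G[w]|\quad\text{in }O .
\]
Then $G[w]$ either vanishes identically or vanishes only on a null set.
\end{theorem}

For $F=0$ and $G[w]=\hat w$, this is classical unique continuation. In general, the overdetermined system $\tr(a\nabla^2\psi)+F[\psi]=0$, $G[\psi]=0$ may have an infinite-dimensional family of solutions, and none is given in advance for comparison with $w$.

We instead replace $w$ in small balls by solutions of the first equation alone, and compare their Taylor series in the radial variable. Several devices are borrowed: Campanato's iteration \cite{Ca}, Nagumo's weighted norms as presented in \cite{Wa}, complex scaling \cite{AC}, and convex weights of the kind used in Carleman estimates. The use of subanalytic stratifications to build feedbacks goes back to Brunovsk\'y \cite{Br}.

\section{Comparison Solutions and Their Expansions}

Throughout this section the hypotheses of Theorem \ref{thm:uc} hold. Put $\phi:=G[w]$ and $Z:=\{\phi=0\}$, and fix a point of $O$ at which $Z$ has positive upper density.

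By adding a dummy variable if necessary, we assume $n\ge2$. We use geodesic normal coordinates for the metric $a^{-1}$ at the chosen point. These coordinates are analytic. After first-order terms are absorbed into $F$, the hypothesis and Gauss's lemma give
\begin{equation}\label{norm}
|Lw+F[w]|\le M|\phi|,\qquad L:=\dv(a\nabla),\qquad a(0)=I,\qquad a(x)x=x .
\end{equation}

Fix $\varepsilon\in(0,1)$ such that $a,F,G$ are holomorphic and bounded in the complex ball of radius $4\varepsilon$ about $(0,\hat w(0))$. Fix an integer $s_0>n/2+1$, and normalize the $H^{s_0}$ norm so that it dominates the supremum norm.

Three more parameters are chosen in this order: a large $\kappa$, a small $r_*\le\min\{\varepsilon,1/(2\kappa)\}$ with $|\hat w-\hat w(0)|\le\varepsilon$ on $B_{r_*}$, and a large $K$. All radii are at most $r_*$. Except in Lemma \ref{lem:flat}, constants do not depend on these three parameters or on the radii. Set
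\[
m(r):=\sup_{B_r}|\phi|,\qquad \mu(r):=r^{-n/2}\|\phi\|_{L^2(B_r)} .
\]

\subsection{Real Estimates}

Let $X_r$ be the set of $\psi\in C^1(\bar B_r)$ with $|\hat\psi-\hat w|\le\varepsilon$. A \emph{solution in $B_r$} is a function $\psi\in X_r$ with $L\psi+F[\psi]=0$. For $\psi\in X_r$, define $\mathcal T_r\psi$ by
\[
L\mathcal T_r\psi=-F[\psi]\ \text{ in }B_r,\qquad \mathcal T_r\psi=w\ \text{ on }\partial B_r .
\]

\begin{lemma}\label{lem:real}
The map $\mathcal T_r$ is a contraction of $X_r$. Its fixed point $w_r$ satisfies
\begin{gather}
\sup_{B_r}|\hat w-\hat w_r|\le Cr\,m(r),\label{sup}\\
\|\nabla^2(w-w_r)\|_{L^2(B_r)}+r^{-1}\|\hat w-\hat w_r\|_{L^2(B_r)}\le Cr^{n/2}\mu(r).\label{l2}
\end{gather}
Every solution $\psi$ in $B_r$ is analytic, and $|\nabla^k\hat\psi(x)|\le C_k(r-|x|)^{-k}$. Moreover,
\begin{equation}\label{int}
|\nabla^k\hat\eta(x)|\le C_k(r-|x|)^{-k}e_0
\end{equation}
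in each of the following cases:
\begin{itemize}
\item $\eta$ is a difference of two solutions, and $e_0=\sup_{B_r}|\hat\eta|$;
\item $\eta=\mathcal T_r^i\psi-\psi$ for a solution $\psi$ and any $i\ge0$, and $e_0=\sup_{B_r}|\hat\psi-\hat w_r|$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\chi=0$ on $\partial B_r$, the scaled $W^{2,p}$ estimates \cite{GT} give
\[
\sup|\hat\chi|\le Cr\sup|L\chi|,\qquad \|\nabla^2\chi\|_{L^2}+r^{-1}\|\hat\chi\|_{L^2}\le C\|L\chi\|_{L^2}.
\]
So $\mathcal T_r$ has Lipschitz constant $Cr$, and by \eqref{norm} it moves $w$ by at most $Cr\,m(r)$. This gives $w_r$ and \eqref{sup}. For $\chi=w-w_r$ we have $|L\chi|\le M|\phi|+C|\hat\chi|$, and absorbing the last term gives \eqref{l2}.

Analyticity is the classical theorem for analytic elliptic equations \cite{Mo}. The derivative bounds are the interior $W^{2,p}$ and Schauder estimates on $B(x,r-|x|)$, applied after subtracting the value at $x$ and rescaling. For $\eta_i=\mathcal T_r^i\psi-\psi$ we have
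\[
\eta_0=0,\qquad |\hat\eta_i|\le2e_0,\qquad L\eta_{i+1}=F[\psi]-F[\psi+\eta_i].
\]
Thus all $\hat\eta_i$ have scaled interior $C^{0,1/2}$ norm at most $Ce_0$. A bound of this form in $C^{k,1/2}$ for all $i$ gives one in $C^{k+1,1/2}$ for all $i$. Hence $C_k$ does not depend on $i$.
\end{proof}

Write $\phi_r:=G[w_r]$.

\begin{lemma}\label{lem:flat}
For every integer $k\ge0$, we have $m(r)=O(r^k)$ and $\nabla^k\phi_r(0)\to0$ as $r\to0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:real}, for $r/2\le r'\le r$,
\begin{equation}\label{dy}
|\nabla^i(\phi_r-\phi_{r'})|\le C_ir^{1-i}m(r)\quad\text{on }B_{r/4}.
\end{equation}
Suppose that $m(r)=O(r^{k-1/2})$. This holds for $k=1$, because $\phi$ is Lipschitz and $\phi(0)=0$.

Summing \eqref{dy} over the dyadic scales below $r$ gives a polynomial $P$ of degree at most $k$ with
\[
\nabla^i\phi_r(0)=\nabla^iP(0)+O(r^{k+1/2-i}),\qquad i\le k.
\]
Summing over the scales above $r$ gives $\nabla^{k+1}\phi_r=O(r^{-1/2})$ on $B_{r/4}$. Taylor's formula and \eqref{sup} now give $\phi(x)=P(x)+O(|x|^{k+1/2})$.

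The assumed bound on $m$ forces $P$ to be homogeneous of degree $k$. Therefore
\[
r^{-n}|Z\cap B_r|\le\big|\{x\in B_1:|P(x)|\le Cr^{1/2}\}\big| .
\]
If $P\ne0$, the right side tends to zero, contrary to the density assumption. So $P=0$. This gives $m(r)=O(r^{k+1/2})$ and $\nabla^i\phi_r(0)\to0$ for $i\le k$, and the lemma follows by induction.
\end{proof}

\subsection{Continuation in the Radial Variable}

Write $x=t\omega$ with $t\ge0$ and $\omega\in\Sp$. We replace $t$ by a complex variable $\zeta$. Let
\[
\Lambda(\zeta):=\frac{\zeta}{1+\kappa\zeta},\qquad
\DD_r:=\{\zeta:|\Lambda(\zeta)|<\Lambda(r)\},\qquad
\delta_r(\zeta):=\frac{\operatorname{dist}(\zeta,\partial\DD_r)}{r}.
\]
The set $\DD_r$ is the disc with center $c_r=\kappa r^2/(1+2\kappa r)\ge\kappa r^2/2$ and radius $r-c_r$. It contains $\{|\zeta|<r/2\}$ and lies in $\{|\zeta|<r\}$. Differentiating $|te^{i\theta}-c_r|$ gives, within $\DD_r$,
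\begin{equation}\label{arc}
-\partial_\theta\,\delta_r(te^{i\theta})\ge\frac\kappa2\,t\sin\theta,\qquad 0<\theta<\pi .
\end{equation}
For $\zeta\in\DD_r$, the circular arc about $0$ from $|\zeta|$ to $\zeta$ stays in $\DD_r$, and $\delta_r(\zeta)\le1-|\zeta|/r$.

We say that a function $\eta$ \emph{extends to $\DD_r$} if it is smooth in $B_r$, analytic near $0$, and the map $t\mapsto\eta(t\,\cdot)$ on $[0,r)$ is the restriction of a map on $\DD_r$ that is holomorphic into every $H^s$. We denote this map by $\eta(\zeta)$. Then $\nabla\eta=\omega\,\partial_\zeta\eta+\zeta^{-1}\nabla_\Sp\eta$ and $L\eta$ also extend. By \eqref{norm},
\begin{equation}\label{polar}
\zeta^2L\eta=(\zeta\partial_\zeta)^2\eta+(n-2)\zeta\partial_\zeta\eta+\dv_\Sp(A(\zeta)\nabla_\Sp\eta),
\end{equation}
where $A(\zeta)$ is the restriction of $a(\zeta\omega)$ to the tangent space at $\omega$. It is symmetric, and real for real $\zeta$. Hence $A-I=O(|\zeta|)$ and $\im A=O(|\im\zeta|)$ in every $C^k(\Sp)$.

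Define
\[
\|g\|_{s,r}:=\sup_{\zeta\in\DD_r}\delta_r(\zeta)^{1/2}\|g(\zeta)\|_{H^s}.
\]
The next estimate is the reason for using off-center discs. Inequality \eqref{arc} compensates for the imaginary part of $A$.

\begin{lemma}\label{lem:apr}
If $\eta$ extends to $\DD_r$ and $s\in\{0,s_0\}$, then
\begin{gather}
\|\hat\eta\|_{s,r}\le C\sup_{0\le t<r}(1-t/r)^{1/2}\|\hat\eta(t)\|_{H^s}+Cr\|L\eta\|_{s,r},\label{apr1}\\
\sup_{\DD_r\times\Sp}|\hat\eta|\le C\|\hat\eta\|_{s_0,r}+Cr\|L\eta\|_{s_0,r}.\label{apr2}
\end{gather}
\end{lemma}

\begin{proof}
By working with $r'<r$ and letting $r'\uparrow r$, we may assume that $N:=\|\nabla\eta\|_{s,r}$ and $R:=r\|L\eta\|_{s,r}$ are finite. Write $\delta=\delta_r$.

Cauchy's estimate on the disc of radius $r\delta(\zeta)/2$ gives $|\zeta|\,\|\partial_\zeta^2\eta\|_{H^s}\le C\delta^{-3/2}N$. Regard \eqref{polar} as an elliptic equation on $\Sp$. Since $A$ is close to $I$,
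\begin{equation}\label{ell}
|\zeta|^{-1}\|\nabla_\Sp\eta\|_{H^{s+1}}\le C\delta^{-3/2}(N+R).
\end{equation}

Along an arc $\zeta=te^{i\theta}$, equation \eqref{polar} is the wave equation
\[
\eta_{\theta\theta}+i(n-2)\eta_\theta-\dv_\Sp(\re A\,\nabla_\Sp\eta)=i\dv_\Sp(\im A\,\nabla_\Sp\eta)-\zeta^2L\eta .
\]
Its energy norm $\|\eta_\theta\|_{H^s}+\|\nabla_\Sp\eta\|_{H^s}$ is comparable to $t\|\nabla\eta\|_{H^s}$. For $0\le\theta\le\pi$, the standard energy inequality \cite{Tay} and \eqref{ell} give
\[
\|\nabla\eta(\zeta)\|_{H^s}\le C\|\nabla\eta(t)\|_{H^s}
+C(N+R)\int_0^\theta\frac{t\sin\theta'}{\delta(te^{i\theta'})^{3/2}}\,d\theta'+CR\,\delta(\zeta)^{-1/2}.
\]
By \eqref{arc}, the integral is at most $4\kappa^{-1}\delta(\zeta)^{-1/2}$. Negative $\theta$ is treated in the same way. Multiply by $\delta(\zeta)^{1/2}$ and take the supremum. For large $\kappa$ the term $CN/\kappa$ is absorbed, and this proves \eqref{apr1} for $\nabla\eta$.

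By concavity, $\delta(\lambda\zeta)\ge(1-\lambda)/2$ for $0\le\lambda\le1$. So the integral of $\delta^{-1/2}$ over $[0,\zeta]$ is at most $Cr$. Consequently $\|\eta(\zeta)\|_{H^s}\le C|\eta(0)|+CrN$, which completes \eqref{apr1}.

Finally, \eqref{polar} and the formula for $\nabla\eta$ give
\[
\|\partial_\zeta\hat\eta\|_{H^{s_0-1}}\le C|\zeta|^{-1}\|\hat\eta\|_{H^{s_0}}+C\|L\eta\|_{H^{s_0}} .
\]
On $\{|\zeta|\le r/4\}$ we have $\delta\ge1/4$. Integrating radially outward from this set and using $H^{s_0-1}\subset L^\infty$ proves \eqref{apr2}.
\end{proof}

\begin{lemma}\label{lem:ext}
If $\eta$ is smooth in $B_r$ and $g:=L\eta$ extends to $\DD_r$, then $\eta$ extends to $\DD_r$.
\end{lemma}

\begin{proof}
By \cite{Mo}, $\eta$ is analytic near $0$. Take $t_1e^{i\theta_1}\in\DD_r$ with $t_1>0$ and $0<\theta_1\le\pi/2$, and put $t_2=t_1+c_r\theta_1^2/\pi$. Let $\theta(t)$ be the tent function on $[t_1/2,t_2]$ that vanishes at the endpoints and has its peak $\theta_1$ at $t_1$.

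For $t_1\le t\le t_2$,
\[
\cos\theta(t)-\cos\theta_1\ge\frac{\theta_1^2-\theta(t)^2}{\pi}\ge\frac{t-t_1}{c_r},
\]
and hence $|te^{i\theta(t)}-c_r|\le|t_1e^{i\theta_1}-c_r|$. Using convexity of $\DD_r$ for $t\le t_1$, and the arc property, we find that $te^{i\lambda\theta(t)}\in\DD_r$ for all $t\in[t_1/2,t_2]$ and $\lambda\in[-1,1]$. Also $t^2\theta|\theta'|\le2\pi/\kappa$.

Let $\nu=(n-2)/2$, $\mathcal I=(\log(t_1/2),\log t_2)$ and $\gamma(\xi)=\xi+i\lambda\theta(e^\xi)$. On $\mathcal I\times\Sp$ consider
\[
\partial_\xi\Big(\frac{\partial_\xi\Psi}{\gamma'}\Big)-\gamma'\nu^2\Psi+\gamma'\dv_\Sp(A(e^\gamma)\nabla_\Sp\Psi)=\gamma'e^{(\nu+2)\gamma}g(e^\gamma),
\]
with the boundary values of $\Psi_0:=e^{\nu\xi}\eta(e^\xi\omega)$. This is \eqref{polar} for $\zeta^\nu\eta$, written along the path $\zeta=e^\gamma$.

For $\lambda\in[-1,1]$ we have $\re\gamma'=1$, the function $\re(1/\gamma')$ has a positive lower bound, and
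\[
\re(\gamma'A)\ge\re A-Ct^2\theta|\theta'|\,I\ge\tfrac12I .
\]
So the problem is coercive on $H_0^1(\mathcal I\times\Sp)$. It remains defined and coercive for $\lambda$ in a complex neighborhood of $[-1,1]$. By the Lax--Milgram theorem it has a unique solution $\Psi_\lambda\in H^1(\mathcal I\times\Sp)$, which is holomorphic in $\lambda$.

For small imaginary $\lambda$, the map $\gamma$ is a real bi-Lipschitz change of variable in $\mathcal I$. Uniqueness then gives $\Psi_\lambda=\Psi_0\circ\gamma$. Consider the trace of $e^{-\nu\gamma}\Psi_\lambda$ at $\xi=\log t_1$ as a function of $\zeta=t_1e^{i\lambda\theta_1}$. It is an $H^0$-valued holomorphic continuation of $\eta$ to a thin polar rectangle around the arc $\{t_1e^{i\theta}:|\theta|\le\theta_1\}$.

These continuations, and the one near $0$, agree on the positive axis and hence on their overlaps. They cover $\DD_r\cap\{\re\zeta\ge0\}$. The identity $\eta(\zeta)(\omega)=\eta(-\zeta)(-\omega)$ holds near $0$, and therefore near $\DD_r\cap i\R$. It defines the continuation on the rest of $\DD_r$, because $-\zeta\in\DD_r$ there.

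Equation \eqref{polar} persists, in the sense of distributions on $\Sp$, by the identity theorem. If $\eta$ is locally bounded in $H^s$, Cauchy's estimate and elliptic regularity on $\Sp$ make it locally bounded in $H^{s+2}$. So $\eta$ is holomorphic into every $H^s$.
\end{proof}

\subsection{Estimates for Neighboring Comparison Solutions}

Put $\beta:=s_0+3$. Call a pair $(\rho,K)$ \emph{good} if $m(\rho)\le K^{-\beta}$ and there is a solution $\psi$ in $B_\rho$ that extends to $\DD_\rho$ and satisfies
\[
\sup_{B_\rho}|\hat\psi-\hat w|\le K^{-\beta},\qquad
\sup_{\DD_\rho}\|\hat\psi-\hat w(0)\|_{H^{s_0}}\le\varepsilon-\frac1K .
\]
For real $j\ge0$, define $r_j$ by $\Lambda(r_j)=e^{-j/K}\Lambda(\rho)$. The map $\Lambda$ is bi-Lipschitz on $\{|\zeta|\le r_*\}$ with absolute constants. Hence $r_j$ is comparable to $\rho e^{-j/K}$, and
\begin{equation}\label{gap}
\frac cK\le1-\frac{r_{j+1/2}}{r_j}\le\frac CK,\qquad \delta_{r_j}\ge\frac cK\ \text{ on }\DD_{r_{j+1/2}} .
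\end{equation}

\begin{lemma}\label{lem:good}
Let $(\rho,K)$ be good and $K$ large. For every integer $j\ge0$, the function $w_{r_j}$ extends to $\DD_{r_{j+1}}$, and
\begin{gather}
\sup_{\DD_{r_{j+1}}}\|\hat w_{r_j}-\hat w(0)\|_{H^{s_0}}\le\varepsilon-\frac1{2K},\label{bd}\\
\sup_{\DD_{r_{j+3}}}\|\phi_{r_{j+1}}-\phi_{r_j}\|_{L^2(\Sp)}\le CK^{-1/2}r_j\,\mu(r_j).\label{inc}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: the extension.} Put $r=r_j$, $r'=r_{j+1/2}$ and $\eta_i=\mathcal T_r^i\psi-\psi$. Then $\eta_i\to w_r-\psi$ in $C^1(\bar B_r)$. By \eqref{sup}, \eqref{int} and \eqref{gap},
\[
\|\hat\eta_i(t)\|_{H^{s_0}}\le CK^{s_0-\beta}=CK^{-3},\qquad 0\le t\le r' .
\]
We claim that, for a suitable constant $C_1$, every $\eta_i$ extends to $\DD_{r'}$ with
\[
\|\hat\eta_i\|_{s_0,r'}\le C_1K^{-3},\qquad \sup_{\DD_{r'}\times\Sp}|\hat\eta_i|\le\varepsilon .
\]
This is clear for $\eta_0=0$. If it holds for $i$, then $L\eta_{i+1}=F[\psi]-F[\psi+\eta_i]$ extends to $\DD_{r'}$. Moser's product and composition inequalities \cite{Tay} give, at each $\zeta$,
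\[
\|L\eta_{i+1}\|_{H^{s_0}}\le C\|\hat\eta_i\|_{H^{s_0}}+C(1+\|\hat\eta_i\|_{H^{s_0}})\|\hat\eta_i\|_{L^\infty}\le C\|\hat\eta_i\|_{H^{s_0}} .
\]
By Lemma \ref{lem:ext}, $\eta_{i+1}$ extends. By \eqref{apr1},
\[
\|\hat\eta_{i+1}\|_{s_0,r'}\le(C+CrC_1)K^{-3}\le C_1K^{-3},
\]
provided $C_1=2C$ and $r_*$ is small. By \eqref{apr2}, $\sup|\hat\eta_{i+1}|\le CK^{-3}\le\varepsilon$. This proves the claim.

By Vitali's theorem, $w_r-\psi$ has a holomorphic continuation to $\DD_{r'}$ with the same bounds. The bootstrap at the end of Lemma \ref{lem:ext}, together with Moser's inequality, shows that it is holomorphic into every $H^s$. By \eqref{gap}, on $\DD_{r_{j+1}}$ we have $\|\hat w_r-\hat\psi\|_{H^{s_0}}\le CK^{-5/2}\le1/(2K)$. This gives \eqref{bd}.

\emph{Step 2: the increment.} Put $r^+=r_{j+1}$, $\chi=w-w_r$ and $\eta=w_{r^+}-w_r$. Then $|L\eta|\le C|\hat\eta|$ in $B_{r^+}$. On $\partial B_{r^+}$, the function $\eta$ agrees with
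\[
\chi_1(x):=\chi(x)-\chi(rx/r^+).
\]
Since $r/r^+-1\le C/K$, estimate \eqref{l2} gives
\[
\|\hat\chi_1\|_{L^2(B_{r^+})}\le\frac CK\big(r\|\nabla^2\chi\|_{L^2(B_r)}+\|\nabla\chi\|_{L^2(B_r)}\big)\le\frac CKr^{1+n/2}\mu(r).
\]
Test the equation for $\eta$ with $\eta-\chi_1$ and use Poincar\'e's inequality. Since $r$ is small, this gives $\|\hat\eta\|_{L^2(B_{r^+})}\le C\|\hat\chi_1\|_{L^2(B_{r^+})}$.

With $\ell=(r^+-|x|)/2$, the interior estimate gives $|\hat\eta(x)|^2\le C\ell^{-n}\int_{B(x,\ell)}|\hat\eta|^2$. Integrate this over $x=t\omega$, $\omega\in\Sp$. When $t\ge r^+/2$, a given point lies in $B(t\omega,\ell)$ only for a set of $\omega$ of measure at most $C(\ell/r)^{n-1}$. When $t<r^+/2$, we have $\ell\ge cr$. In both cases,
\[
(1-t/r^+)^{1/2}\|\hat\eta(t)\|_{H^0}\le Cr^{-n/2}\|\hat\eta\|_{L^2(B_{r^+})}\le CK^{-1}r\mu(r).
\]

By Step 1, $\eta$ extends to $\DD_{r_{j+2}}$, where $\hat\eta$ is bounded and $|L\eta|\le C|\hat\eta|$. Apply \eqref{apr1} with $s=0$ and absorb the last term. This gives $\|\hat\eta\|_{0,r_{j+2}}\le CK^{-1}r\mu(r)$. Estimate \eqref{inc} follows from \eqref{gap} and the Lipschitz continuity of $G$.
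\end{proof}

\section{Proofs of the Main Results}

\subsection{Unique Continuation}

We keep the setting of Section 3. The next lemma turns polynomial smallness of $\phi$ into exponential smallness on slightly smaller balls.

\begin{lemma}\label{lem:dec}
If $(\rho,K)$ is good and $K$ is large, then $\mu(r_j)\le e^{-j}$ for all integers $j\ge0$.
\end{lemma}

\begin{proof}
Write $\Phi_j=\phi_{r_j}$ and $\mu_j=\mu(r_j)$, and let $\|\cdot\|$ be the norm of $L^2(\Sp)$.

\emph{Step 1: splitting the Taylor series.} For real $k\in[K,2K]$, let $T_k$ retain the terms of degree less than $k$ in the expansion in powers of $\Lambda(\zeta)$. Suppose that $g$ is holomorphic and $\|g\|\le1$ on $\DD_{r_i}$. The $L^1$ bound for the Dirichlet kernel gives $\|T_kg\|\le C\log K$ there. Schwarz's lemma, and the maximum principle outside the disc, then give on $\DD_{r_l}$
\begin{equation}\label{tr}
\begin{aligned}
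\|g-T_kg\|&\le C(\log K)\,e^{k(i-l)/K}&&\text{if } i\le l,\\
\|T_kg\|&\le C(\log K)\,e^{k(i-l)/K}&&\text{if } i\ge l .
\end{aligned}
\end{equation}
By Lemma \ref{lem:flat}, the coefficients of $T_k\Phi_j$ tend to zero as $j\to\infty$. Hence, for each integer $l\ge0$,
\[
\Phi_l=(1-T_k)\Phi_0+\sum_{j<l}(1-T_k)(\Phi_{j+1}-\Phi_j)-\sum_{j\ge l}T_k(\Phi_{j+1}-\Phi_j).
\]
By \eqref{bd}, $\|\Phi_0\|\le C$ on $\DD_{r_3}$. Using \eqref{inc} and \eqref{tr}, we obtain
\begin{equation}\label{key}
\sup_{\DD_{r_{l+3}}}\|\Phi_l\|\le C\log K\Big(e^{-kl/K}+K^{-1/2}\sum_{j\ge0}r_j\mu_je^{k(j-l)/K}\Big).
\end{equation}

\emph{Step 2: a convex weight.} Put
\[
Q(\xi):=2\xi+e^{-\xi}-1,\qquad E_j:=e^{KQ(j/K)},\qquad \mathcal N:=\sup_jE_j\mu_j .
\]
Then $E_0=1$ and $e\le E_{j+1}/E_j\le e^2$. In particular $E_j\le(C\rho/r_j)^{2K}$, so $\mathcal N<\infty$ by Lemma \ref{lem:flat}.

In \eqref{key} choose $k=KQ'(l/K)$. A direct computation gives
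\[
Q(\xi)-Q(\xi')-Q'(\xi')(\xi-\xi')\ge(e^{-\xi/2}-e^{-\xi'/2})^2 .
\]
Indeed, the difference of the two sides is $2e^{-\xi'}(e^{-v}-1+v)$ with $v=(\xi-\xi')/2$. Writing $q_j=e^{-j/(2K)}$, we deduce that
\[
E_le^{-kl/K}\le1,\qquad E_lE_j^{-1}e^{k(j-l)/K}\le e^{-K(q_j-q_l)^2}.
\]
Moreover $r_j\le Cq_j\le CK(q_j-q_{j+1})$ and $q_j-q_{j+1}\le1/K$. Comparison with a Gaussian integral gives
\[
\sum_jr_je^{-K(q_j-q_l)^2}\le CK\sum_j(q_j-q_{j+1})e^{-K(q_j-q_l)^2}\le C\sqrt K .
\]
Therefore
\begin{equation}\label{wt}
E_l\sup_{\DD_{r_{l+3}}}\|\Phi_l\|\le C(1+\mathcal N)\log K .
\end{equation}

\emph{Step 3: absorption.} The annulus $\mathcal A_l=B_{r_{l+3}}\setminus B_{r_{l+4}}$ has thickness at most $Cr_l/K$. Write $\phi=\Phi_l+(\phi-\Phi_l)$ on it. Estimate the first term by \eqref{wt} and the second by \eqref{l2}. This gives
\[
r_l^{-n/2}\|\phi\|_{L^2(\mathcal A_l)}\le\frac C{E_l}\Big(\frac{\log K}{\sqrt K}(1+\mathcal N)+r_*\mathcal N\Big).
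\]
Summing over $l\ge j-3$ bounds $E_j\mu_j$, for $j\ge3$, by a constant times the bracket. For $j\le2$ we have $E_j\mu_j\le Cm(\rho)\le CK^{-\beta}$. Altogether,
\[
\mathcal N\le C\,\frac{\log K}{\sqrt K}(1+\mathcal N)+Cr_*\mathcal N .
\]
For small $r_*$ and large $K$ this gives $\mathcal N\le1$. Since $E_j\ge e^j$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uc}]
We first show that $\phi$ vanishes near any point where $Z$ has positive upper density.

A good pair exists for every large $K$. To see this, choose $r$ so small that $m(r)\le K^{-\beta}$, and take $\psi=w_r$. By \eqref{sup}, $|\hat\psi-\hat w|\le K^{-\beta}$. Since $\psi$ is analytic near $0$, the remaining requirement holds when $\rho\le r$ is small enough.

Now let $(\rho,K)$ be good and put $j=\lceil\sqrt K\rceil$. Since $\phi$ is Lipschitz, $|\phi|\ge m(r)/2$ on a subset of $B_r$ of measure at least $c(r\,m(r))^n$. Thus $m(r)^{n+2}\le C\mu(r)^2$. For large $K$, Lemma \ref{lem:dec} gives
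\[
m(r_j)\le Ce^{-2\sqrt K/(n+2)}\le(2K)^{-\beta}.
\]
By \eqref{sup} and \eqref{bd}, the pair $(r_{j+1},2K)$ is good, with $\psi=w_{r_j}$.

Iterating, we obtain good pairs $(\rho_i,K_i)$ with $K_i=2^iK$ and
\[
\Lambda(\rho_{i+1})\ge e^{-(\sqrt{K_i}+2)/K_i}\Lambda(\rho_i).
\]
The exponents are summable, so $\rho_i$ decreases to some $\rho_\infty>0$. Since $m(\rho_\infty)\le K_i^{-\beta}$ for all $i$, we have $\phi=0$ on $B_{\rho_\infty}$.

Finally, suppose that $Z$ is not null. It has a density point, so its interior $Z^\circ$ is nonempty. If $Z^\circ\ne O$, connectedness provides an open ball in $Z^\circ$ whose boundary contains a point of $O\setminus Z^\circ$. At that point $Z$ has upper density at least $1/2$, so the point belongs to $Z^\circ$. This contradiction shows that $Z=O$.
\end{proof}

\subsection{The Zero--One Law}

\begin{proof}[Proof of Theorem \ref{thm:01}]
Fix $u_0\in U$ and set
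\[
F(x,y,p)=H(x,y,p,u_0),\qquad G(x,y,p)=H(x,y,p,\cdot)-H(x,y,p,u_0)\in C(U;\mathbb C).
\]
Both maps are analytic, by Assumption \ref{a2} and Cauchy's formula. By \eqref{hjb},
\[
|\tr(a\nabla^2w)+F[w]|=|F[w]-\mathcal H[w]|\le|G[w]| .
\]
The zero set of $G[w]$ is $S_U$. By Theorem \ref{thm:uc}, it is null or equal to $D$. In the first case Lemma \ref{lem:ver}(iii) gives (a). In the second, Lemma \ref{lem:ver}(i) gives (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Alternative (b) is excluded, so $S_U$ is null. For $x\notin S_U$, the function $H(x,\hat w(x),\cdot)$ is affine and nonconstant. It therefore has a unique minimizer $\alpha(x)$ on $U$, and $\alpha(x)\in\partial U$. Extend $\alpha$ by a constant elsewhere. By Lemma \ref{lem:ver}(i) and (iii), every optimal control equals $\alpha(x(t))$ a.e.\ on $\{t<\tau\}$. Lemma \ref{lem:ver}(ii) gives existence and uniqueness.
\end{proof}

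\subsection{The Analytic Feedback}

\begin{proof}[Proof of Theorem \ref{thm:syn}]
Let $\alpha_0(x,y,p)$ be the lexicographically least minimizer of $H(x,y,p,\cdot)$. Partition $D\times\R\times\R^n$ into countably many relatively compact half-open boxes. By Assumption \ref{a3}, $\alpha_0$ is globally subanalytic on each box. The domain of a globally subanalytic map has a finite partition into embedded analytic submanifolds on each of which the map is analytic \cite{vdD}. We obtain a countable partition into submanifolds $\Sigma$, on each of which both $\alpha_0$ and $\mathcal H=H(\cdot,\alpha_0)$ are analytic.

The Borel sets $Z_\Sigma=\{x\in D:(x,\hat w(x))\in\Sigma\}$ partition $D$. Let $x_1\in Z_\Sigma$. Near $(x_1,\hat w(x_1))$, choose an analytic retraction $\Pi$ onto $\Sigma$, and put
\[
F=\mathcal H\circ\Pi,\qquad G=\mathrm{id}-\Pi .
\]
Both maps are analytic. Since $\mathcal H$ is locally Lipschitz, $|F-\mathcal H|\le M|G|$ near this point. So Theorem \ref{thm:uc} applies in a small ball about $x_1$, and there the zero set of $G[w]$ is $Z_\Sigma$. Hence every density point of $Z_\Sigma$ that belongs to $Z_\Sigma$ is an interior point. By Lebesgue's density theorem, the relatively closed set
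\[
\Gamma:=D\setminus\bigcup_\Sigma Z_\Sigma^\circ
\]
is null.

Near each point of $Z_\Sigma^\circ$, the function $w$ solves the analytic equation $\tr(a\nabla^2w)+F[w]=0$. It is therefore analytic \cite{Mo}, which proves (i). The feedback $\alpha(x)=\alpha_0(x,\hat w(x))$ is analytic on each $Z_\Sigma^\circ$ and is optimal by Lemma \ref{lem:ver}(ii). This proves (ii).

For each $v\in V$, the function $H(x,\hat w(x),v)-H(x,\hat w(x),\alpha(x))$ is analytic on $D\setminus\Gamma$. On each component it vanishes identically or only on a null set. The common zero set of these functions is $S_V$, and (iii) follows.
\end{proof}

\section{Examples}

In the examples, the coefficients are specified only on $\bar D$.

\medskip\noindent
\textbf{Example 1.} Let Assumptions \ref{a1} and \ref{a2} hold with $U=[-1,1]$, $b=b_0(x)+ub_1(x)$ and $h=0$. Let $f$ be independent of $u$, with $f(x,0,0)>0$. The choice $f=1-y$ gives the problem of minimizing the discounted exit time. Suppose that $b_1$ is transversal to $\partial D$ at one point.

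Linearizing \eqref{hjb} as in Lemma \ref{lem:ver} gives
\[
\tr(a\nabla^2w)+\langle\ell_1,\nabla w\rangle+\ell_0w=-f(x,0,0)<0 .
\]
By the maximum principle and Hopf's lemma, $\nabla w$ is a nonzero normal vector on $\partial D$. So the switching function $\langle b_1,\nabla w\rangle$ is not identically zero, and alternative (b) fails. The optimal control is therefore unique and bang-bang from every initial state, however nonlinear $b_0,b_1,\sigma$ and $f$ may be.

\medskip\noindent
\textbf{Example 2.} Alternative (b) occurs in the following nondegenerate variant of the rotation example of \cite{DM}. Let $D=\{1<|x|<2\}\subset\R^2$, $U=[-1,1]$, $\sigma=I$, and
\[
b=u(-x_2,x_1),\qquad f=-y+\sqrt{1+|z|^2},\qquad h=|x|^2 .
\]
The value function is radial by rotation invariance. Hence $\langle b,\nabla w\rangle=0$, and every control is optimal.

\medskip\noindent
\textbf{Example 3.} Let $D=(-1,1)$, $\sigma=\sqrt2$, $U=[-1,1]\times[0,1]$, $h(-1)=0$, $h(1)=1$, and
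\[
b=u_1,\qquad f=-y-u_2\,x(6-3x-x^2).
\]
Equation \eqref{hjb} reads $w''-|w'|-w-[x(6-3x-x^2)]_+=0$, and its solution is $w=(x_+)^3$. For $x<0$, the set $\mathcal M(x)$ is the edge $V=[-1,1]\times\{0\}$. For $x>0$, it is the single vertex $u_1=-1$, $u_2=1$. Thus $S_V=(-1,0]$, and the zero--one law does not extend to proper subsets of $U$. Since $w$ is not $C^3$, the set $\Gamma$ in Theorem \ref{thm:syn} cannot be omitted.

\medskip\noindent
\textbf{Example 4.} Neither analyticity nor nondegeneracy can be dropped. Let $U=[-1,1]$.

If $b=0$ and $f=-y+u\ell(x)$, then $S_U=\{\ell=0\}$. For $\ell\in C^\infty(\bar D)$, this can be any relatively closed subset of $D$.

If $D=(-1,1)$, $\sigma=0$, $b=u$, $f=-y+x^2$ and $h=1$, the cost is $\int_0^\infty e^{-t}x(t\wedge\tau)^2dt$. The optimal control drives the state to $0$ at full speed and then follows the singular arc $u=0$. It is not bang-bang, although the cost depends on the control.

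\end{document}
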